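# Polyhedral Models of Optimal Size for Helbig's Approximate Solutions in Convex Pareto Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex multiobjective problems with $p\ge 2$ objectives valued in $[0,1]$ and a closed upper image. We construct an inner polyhedral model of this image whose approximate solutions in the sense of Helbig, for every tolerance and every normalized weight, remain such solutions of the original problem with an additional error $\varepsilon$. The model uses $O(\varepsilon^{-p(p-1)/4}\sqrt{\log(1/\varepsilon)})$ multipliers and feasible points, and for fixed $p$ this order is optimal in the worst case. The usual uniform approximation of the upper image has order $\varepsilon^{-(p-1)/2}$. Suppose that a convex inner approximation of uniform accuracy $\varepsilon$ is only required to have Pareto points that are $\varepsilon$-solutions in the sense of Helbig. We show that the worst-case exponent is then still at least $p(p-1)/4-1$.

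**Mathematics Subject Classifications.** 90C29, 90C25, 52A27

**Key words:** Approximate solutions, ε-Pareto optimality, Lower bounds, Multiplier rules, Polyhedral approximation

## 1. Introduction

A convex multiobjective problem is usually solved by computing finitely many feasible points and multipliers. These define a polyhedral model, and the decision maker chooses a solution of the model. It is therefore important to know in which sense this choice solves the original problem.

In the concept of Kutateladze (1979) and Loridan (1984), a point is an approximate solution if it cannot be improved by more than a prescribed amount in all the objectives at once. The concept of Helbig (1992) also excludes a large improvement of one objective at no cost in the others. Gutiérrez, Jiménez and Novo (2005) compared the two concepts and obtained multiplier rules and saddle-point theorems for the second one. In their Example 3.6, which is linear, three multipliers describe all the solutions in the sense of Helbig. This leads us to ask what finitely many multipliers can achieve in a nonlinear problem, and how many are needed.

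For the first concept it suffices to approximate the upper image uniformly. With $p$ objectives the optimal size has order $\varepsilon^{-(p-1)/2}$, as for convex bodies (Dudley, 1974; Bronshtein and Ivanov, 1975). Algorithms and convergence rates can be found in Löhne et al. (2014) and Ararat et al. (2024), and Warnow (2026) compares the usual quality measures. Such approximations do not guarantee Helbig's property (Example 2.5). A related defect of interpolated solutions is known in radiation therapy, where it is repaired by a further optimization (Bokrantz and Miettinen, 2015).

Approximations that are exact in some of the objectives were studied by Herzel et al. (2021) and Bazgan et al. (2023). Feasibility-preserving approximations of parametric linear programs were studied by Nemesch et al. (2026). These works deal with multiplicative errors and with approximation sets of a different kind. We know of no earlier bound on the size of a convex model that preserves Helbig's solutions.

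In this work we determine that size. For objectives valued in $[0,1]$, a closed upper image and fixed $p$, its worst-case order is
$$N_p(\varepsilon)=\varepsilon^{-p(p-1)/4}\sqrt{\log(1/\varepsilon)} .$$
Thus the passage from one concept to the other turns an exponent linear in $p$ into a quadratic one. The cause is a cascade. A model that has accuracy $\delta$ must detect trade-offs slightly larger than $\delta$. Helbig's condition then forces accuracy of order $\varepsilon\delta$, and the argument repeats with the next objective.

Section 2 defines faithful models and the weaker sound models. In Section 3 we construct faithful models of size $O(N_p(\varepsilon))$ and deduce a multiplier rule based on a finite list. Section 4 proves the matching lower bound and exhibits one smooth problem that attains it up to logarithmic factors. In Section 5 we show that the exponent for sound models is smaller by at most one. Section 6 gives the conclusions.

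## 2. Notation and Preliminaries

We study the problem
$$\operatorname{Min}\{f(x)\mid x\in K\},\tag{1}$$
where $K$ is a nonempty convex subset of a real vector space and $f:K\to\mathbb R^p$, $p\ge2$, has convex components. We always assume that $f(K)$ is bounded and that the *upper image* $Y=f(K)+\mathbb R^p_+$ is closed. The problem is *normalized* if $f(K)\subset[0,1]^p$.

Inequalities between vectors are componentwise. In any dimension, $e^i$ denotes the $i$th unit vector and $e=(1,\dots,1)$. We put $H=\{h\in\operatorname{int}(\mathbb R^p_+)\mid\langle h,e\rangle=1\}$. Unless otherwise stated, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

**DEFINITION 2.1** (Helbig, 1992). Let $A\subset\mathbb R^p$, $h\in H$ and $\eta\ge0$. A point $y\in A$ belongs to $\operatorname{Min}_{\eta,h}(A)$ if
$$z\in A,\ z\le y\ \Rightarrow\ \langle h,y-z\rangle\le\eta .$$
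For $x_0\in K$ we write $x_0\in\operatorname{Min}_{\eta,h}(f,K)$ if $f(x_0)\in\operatorname{Min}_{\eta,h}(f(K))$.

For $\eta=0$ we obtain the set $\operatorname{Min}(A)$ of Pareto points of $A$. If $x_0\in K$ and $f(x_0)\le y\in\operatorname{Min}_{\eta,h}(Y)$, then $x_0\in\operatorname{Min}_{\eta,h}(f,K)$.

**DEFINITION 2.2.** A *model* of (1) is a nonempty closed convex set $P\subset Y$ with $P=P+\mathbb R^p_+$. Let $\varepsilon>0$.

(i) $P$ is *$\varepsilon$-faithful* if $\operatorname{Min}_{\eta,h}(P)\subset\operatorname{Min}_{\eta+\varepsilon,h}(Y)$ for all $\eta\ge0$ and $h\in H$.

(ii) For a given $h\in H$, $P$ is *$(\varepsilon,h)$-sound* if $Y+\varepsilon e\subset P$ and $\operatorname{Min}(P)\subset\operatorname{Min}_{\varepsilon,h}(Y)$.

The inclusion $P\cap\operatorname{Min}_{\eta,h}(Y)\subset\operatorname{Min}_{\eta,h}(P)$ holds for every model, so (i) is its approximate converse.

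**DEFINITION 2.3.** We denote by $\operatorname{ineq}(P)$ the least number of linear inequalities in $\mathbb R^p$ that define $P$. We denote by $\operatorname{pts}(P)$ the least cardinality of a set $S\subset K$ with $P\subset\operatorname{conv}f(S)+\mathbb R^p_+$. Both may be infinite.

The first number counts multipliers. The second counts the feasible points that must be known in order to realize every point of the model by a convex combination.

For a closed set $A$ bounded from below, $y\in A$ and $h\in\mathbb R^p_+$, let
$$\varphi_A(y,h)=\max\{\langle h,y-z\rangle\mid z\in A,\ z\le y\}.$$
This is the value of the efficiency test of Benson (1978). It is continuous in $h$. For $h\in H$, we have $y\in\operatorname{Min}_{\eta,h}(A)$ if and only if $\varphi_A(y,h)\le\eta$.

**PROPOSITION 2.4.** *A model $P$ is $\varepsilon$-faithful if and only if*
$$\varphi_Y(y,h)\le\varphi_P(y,h)+\varepsilon,\qquad\forall y\in P,\ \forall h\in\operatorname{cl}H.\tag{2}$$
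*In that case $P$ is $(\varepsilon,h)$-sound for every $h\in H$.*

*Proof.* Clearly (2) implies faithfulness. For the converse, take $\eta=\varphi_P(y,h)$ with $h\in H$ and use continuity in $h$.

It remains to prove that $Y+\varepsilon e\subset P$. Given $z\in Y$, choose $y\in P$ with $y\ge z$. By (2),
$$\langle h,y-z\rangle\le\langle h,y\rangle-\inf_{v\in P}\langle h,v\rangle+\varepsilon,\qquad\forall h\in\operatorname{cl}H .$$
Hence $z+\varepsilon e$ cannot be strictly separated from $P$. □

With $h=e^i$, inequality (2) has a familiar meaning. Minimize the $i$th objective under upper bounds on the others. Whenever the bounds are feasible in the model, the model solves the true problem, with the same bounds, up to $\varepsilon$.

The next example shows that uniform approximation does not imply soundness, even if the model is spanned by exact Pareto points.

**EXAMPLE 2.5.** Let $0<\varepsilon<1/2$, let $f$ be the identity of $\mathbb R^3$ and let $K$ be the convex hull of
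$$z^1=(1,0,1),\quad z^2=(0,1,1),\quad z^3=(\tfrac12+\varepsilon,\tfrac12+\varepsilon,0),\quad z^4=(\tfrac12,\tfrac12,\varepsilon).$$
The points $z^1,z^2,z^3$ are Pareto points, and $P=\operatorname{conv}\{z^1,z^2,z^3\}+\mathbb R^3_+$ contains $Y+\varepsilon e$. The point $(\frac12,\frac12,1)$ belongs to $\operatorname{Min}(P)$. However, $z^4$ improves its third coordinate by $1-\varepsilon$ at no cost.

## 3. Faithful Models and Finite Multiplier Rules

In this section problem (1) is normalized. For $w\in\mathbb R^p_+$ put $\sigma(w)=\min_{x\in K}\langle w,f(x)\rangle$. We call $(w,x)\in\mathbb R^p_+\times K$ a *supporting pair* if $\langle w,f(x)\rangle=\sigma(w)$. For $w\ne0$, let $m(w)$ be the smallest positive coordinate of $w$.

**THEOREM 3.1.** *Let (1) be normalized and let $0<\varepsilon\le1/2$. There are at most $CN_p(\varepsilon)$ supporting pairs, with set of multipliers $W\subset\mathbb R^p_+\setminus\{0\}$ and set of points $S$, such that*
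$$P=\{y\in\mathbb R^p\mid\langle w,y\rangle\ge\sigma(w)+\varepsilon\,m(w),\ \forall w\in W\}\tag{3}$$
*is an $\varepsilon$-faithful model contained in $\operatorname{conv}f(S)+\mathbb R^p_+$. In particular, $\operatorname{ineq}(P)$ and $\operatorname{pts}(P)$ are at most $CN_p(\varepsilon)$.*

We first treat multipliers that lie in a box. The lemma is a weighted form of the projection argument of Dudley (1974) and Bronshtein and Ivanov (1975).

**LEMMA 3.2.** *Let $B\subset\mathbb R^p_+$ be a compact box with side lengths $b_i\ge0$, let $I=\{i\mid b_i>0\}$ and let $\delta>0$. Suppose that for each $i\in I$ an interval of length $\ell_i>0$ contains $f_i(x)$ for all supporting pairs $(w,x)$ with $w\in B$. Then there is a family $\mathcal F$ of at most $C\prod_{i\in I}(1+\sqrt{b_i\ell_i/\delta})$ supporting pairs $(w',x')$, with $w'\in B$, such that*
$$\min_{\mathcal F}\langle w,f(x')\rangle\le\sigma(w)+\delta,\qquad\forall w\in B,\tag{4}$$
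$$\max_{w\in B}\{\sigma(w)-\langle w,y\rangle\}\le\max_{\mathcal F}\{\sigma(w')-\langle w',y\rangle\}+\delta,\qquad\forall y\in\mathbb R^p.\tag{5}$$

*Proof.* Let $G$ be a face of $B$, possibly $B$ itself. For every continuous convex function $\chi$, the function $\langle w,f(x)\rangle-\chi(w)$ has a saddle-point on $K\times G$. Indeed, by the minimax theorem $\langle w,z\rangle-\chi(w)$ has a saddle-point $(z',w')$ on the compact convex set $(Y\cap[0,1]^p)\times G$, and it suffices to take $x'\in K$ with $f(x')\le z'$. Every such saddle-point gives a supporting pair.

Let $I_G$ be the set of coordinates that vary on $G$, and let $r_i=\ell_i/b_i$. For a supporting pair $(w,x)$ with $w\in G$, and for $i\in I_G$, the number $\xi_i=f_i(x)-r_iw_i$ lies in a fixed interval of length $2\ell_i$. Choose at most $1+\sqrt{pb_i\ell_i/\delta}$ nodes so that every point of this interval is within $\sqrt{r_i\delta/p}$ of a node. For each $\xi'$ in the product grid, take a saddle-point $(x',w')$ of
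$$\min_{x\in K}\max_{w\in G}\Big\{\langle w,f(x)\rangle-\sum_{i\in I_G}\big(\xi_i'w_i+\tfrac12r_iw_i^2\big)\Big\}.\tag{6}$$
A vertex $G$ contributes one pair. Let $\mathcal F$ consist of the pairs obtained from all the faces.

Let $(w,x)$ be a supporting pair with $w\in G$, let $\xi'$ be the grid point nearest to $\xi$, and let $(w',x')$ be the corresponding pair. The optimality of $w'$ in (6) gives
$$\sum_{i\in I_G}(w_i-w_i')\big(f_i(x')-\xi_i'-r_iw_i'\big)\le0 .$$
Therefore
$$\langle w-w',f(x')-f(x)\rangle\le\sum_{i\in I_G}\big[(w_i-w_i')(\xi_i'-\xi_i)-r_i(w_i-w_i')^2\big]\le\sum_{i\in I_G}\frac{(\xi_i'-\xi_i)^2}{4r_i}\le\delta .$$
The left side is the sum of the two nonnegative numbers
$$\langle w,f(x')\rangle-\sigma(w),\qquad\langle w',f(x)\rangle-\sigma(w'),\tag{7}$$
so each of them is at most $\delta$. Taking $G=B$ we obtain (4).

To prove (5), take a saddle-point $(x,w)$ of $\langle w,f(x)-y\rangle$ on $K\times B$. Its value is the left side of (5). Let $G$ be the face that contains $w$ in its relative interior. The linear function $\langle\cdot,f(x)-y\rangle$ is constant on $G$. By the bound on the second number in (7), some pair of $\mathcal F$ with $w'\in G$ satisfies
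$$\sigma(w')-\langle w',y\rangle\ge\langle w',f(x)-y\rangle-\delta=\langle w,f(x)-y\rangle-\delta .\qquad\square$$

In the next proof we discard the coordinates of a multiplier that follow a large gap. Helfrich et al. (2022) use this device for multi-parametric problems. Here the margins $\varepsilon m(w)$ in (3) absorb the resulting error, and they are small enough to preserve faithfulness.

*Proof of Theorem 3.1.* Let $n=\lceil\log_2(4p/\varepsilon)\rceil$. Choose $q\in\{2,\dots,p\}$, distinct indices $i_1,\dots,i_q$, and integers $n_1,\dots,n_{q-1}\in[0,n]$. Define $a_1,\dots,a_q$ by $a_2=1$ and $a_k=2^{n_k}a_{k+1}$. Let $B$ be the box given by
$$w_{i_2}=1,\qquad w_{i_k}\in[a_k,2a_k]\quad(k\le q,\ k\ne2),$$
with all other coordinates zero. On $B$ we have $a_q\le m(w)\le2a_q$. We apply Lemma 3.2 to each of these boxes with $\delta=\varepsilon a_q/4$, and we add one supporting pair for each multiplier $e^1,\dots,e^p$. This defines $W$ and $S$.

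*Step 1: the number of pairs.* Fix $q$ and the indices, say $i_k=k$. If $q=2$, put $a_3=0$. We take $\ell_k=1$ for $k\ge3$. To choose $\ell_1$, consider
$$\rho(t)=\min_{x\in K}\{t(f_1(x)-\sigma(e^1))+f_2(x)\},\qquad t\ge0 .$$
This function is nondecreasing and takes values in $[0,1]$. Let $(w,x)$ be a supporting pair with $w\in B$, and put $s=f_1(x)-\sigma(e^1)\ge0$. Comparing $x$ with a minimizer for $\rho(w_1)$ gives
$$w_1s+f_2(x)\le\rho(2a_1)+2pa_3 .$$
Moreover $\frac12a_1s+f_2(x)\ge\rho(a_1/2)$. Subtracting, we see that we may take
$$a_1\ell_1=2\Delta(n_1)+4pa_3+\delta,\qquad\text{where }\Delta(j)=\rho(2^{j+1})-\rho(2^{j-1}).$$

We have $a_k\ell_k\ge\delta$ for every $k\le q$ with $k\ne2$, and
$$\prod_{k=2}^q\frac{a_k}{a_q}=\prod_{k=2}^{q-1}2^{(k-1)n_k}.$$
So the number of pairs for $B$ is at most
$$C\varepsilon^{-(q-1)/2}\Big(\sqrt{\Delta(n_1)}+\sqrt{a_3}+\sqrt\varepsilon\Big)\prod_{k=2}^{q-1}2^{(k-1)n_k/2}.\tag{8}$$
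The sum of the last product over $n_2,\dots,n_{q-1}$ is at most $C\varepsilon^{-(q-1)(q-2)/4}$. Since $\sum_j\Delta(j)\le2$, the Cauchy–Schwarz inequality gives $\sum_{j=0}^n\sqrt{\Delta(j)}\le\sqrt{2(n+1)}$. If $q\ge3$, the term $\sqrt{a_3}=2^{-n_2/2}$ cancels the factor with $k=2$ in (8). Consequently the sum of (8) over all $n_k$ is at most
$$C\varepsilon^{-q(q-1)/4}\big(\sqrt n+n^2\sqrt\varepsilon\big)\le CN_p(\varepsilon).$$
The number of choices of $q$ and of the indices depends only on $p$.

*Step 2: the inclusion.* Let $\tau(w)=\min_{x\in S}\langle w,f(x)\rangle$ and $y\in P$. Since $e^1,\dots,e^p\in W$, we have $y\ge0$. If $w$ lies in one of the boxes, then (3), (4) and (5) give $\langle w,y\rangle\ge\tau(w)+\varepsilon a_q-2\delta$, whence
$$\langle w,y\rangle\ge\tau(w)+\varepsilon m(w)/4 .\tag{9}$$
This inequality also holds for $w=e^i$, and it is positively homogeneous in $w$.

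Now let $w\in\mathbb R^p_+\setminus\{0\}$ be arbitrary, say $w_1\ge\dots\ge w_p$, and put $w_{p+1}=0$. Let $q$ be the first index with $w_{q+1}<2^{-n}w_q$, and let $\bar w=(w_1,\dots,w_q,0,\dots,0)$. If $q=1$, then $\bar w$ is a multiple of $e^1$. If $q\ge2$, then $\bar w/w_2$ lies in one of the boxes: take for $a_k$ the largest integer power of $2$ that does not exceed $w_k/w_2$. So (9) holds for $\bar w$. As $p2^{-n}\le\varepsilon/4$ and $f(S)\subset[0,1]^p$,
$$\langle w,y\rangle\ge\langle\bar w,y\rangle\ge\tau(\bar w)+\varepsilon w_q/4\ge\tau(\bar w)+\sum_{k>q}w_k\ge\tau(w).$$
By separation, $y\in\operatorname{conv}f(S)+\mathbb R^p_+\subset Y$. Thus $P$ is a model.

*Step 3: faithfulness.* Let
$$O=\{z\mid\langle w,z\rangle\ge\sigma(w),\ \forall w\in W\},$$
so that $Y\subset O\subset\mathbb R^p_+$. Let $y\in P$ and $z\in O$ with $z\le y$, and define $v_i=\min\{y_i,z_i+\varepsilon\}$. Then $z\le v\le y$.

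We claim that $v\in P$. Let $w\in W$. If $v_i=y_i$ whenever $w_i>0$, then $\langle w,v\rangle=\langle w,y\rangle$. Otherwise $v_i=z_i+\varepsilon$ for some $i$ with $w_i>0$, and $\langle w,v\rangle\ge\langle w,z\rangle+\varepsilon m(w)$. In both cases $v$ satisfies the inequality in (3).

For $h\in\operatorname{cl}H$ we have $\langle h,y-z\rangle\le\langle h,y-v\rangle+\varepsilon$. Hence
$$\varphi_Y(y,h)\le\varphi_O(y,h)\le\varphi_P(y,h)+\varepsilon,\tag{10}$$
and Proposition 2.4 applies. □

**REMARK 3.3.** The construction solves exactly $O(\log(1/\varepsilon))$ weighted-sum problems, which give the required values of $\rho$, and then one scalar convex problem (6) for each pair. Afterwards the problem is linear. For $y\in P$, a linear program finds a convex combination $x_0$ of points of $S$ with $f(x_0)\le y$.

The same list $W$ provides multipliers for all the solutions of the model.

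**COROLLARY 3.4.** *Let $W$ and $P$ be as constructed in Theorem 3.1. Let $\eta\ge0$, $h\in H$ and $x_0\in K$.*

(i) *If $f(x_0)\le y$ for some $y\in\operatorname{Min}_{\eta,h}(P)$, then there exist $w^1,\dots,w^p\in W$ and $t\in\mathbb R^p_+$ such that*
$$\lambda:=\sum_{j=1}^pt_jw^j-h\ge0,\qquad\sum_{j=1}^pt_j\big(\langle w^j,f(x_0)\rangle-\sigma(w^j)\big)\le\eta+\varepsilon.\tag{11}$$

(ii) *If (11) holds, then $x_0\in\operatorname{Min}_{\eta+\varepsilon,h}(f,K)$.*

*Proof.* (i) By linear programming duality, $\varphi_O(y,h)$ is the minimum of $\sum_{w\in W}t_w(\langle w,y\rangle-\sigma(w))$ subject to $t_w\ge0$ and $\sum_w t_ww\ge h$. A basic optimal solution has at most $p$ nonzero entries. Now use (10) and $f(x_0)\le y$.

(ii) If $x\in K$ and $f(x)\le f(x_0)$, then
$$\langle h,f(x_0)-f(x)\rangle\le\langle\lambda+h,f(x_0)-f(x)\rangle\le\eta+\varepsilon.\qquad\square$$

Condition (11) implies that $x_0$ minimizes $\langle\lambda+h,f\rangle$ on $K$ up to $\eta+\varepsilon$. This corresponds to the case $\gamma\ne0$ of Theorem 3.2 in Gutiérrez et al. (2005), with the multiplier now assembled from a list that is independent of $x_0$, $\eta$ and $h$.

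## 4. Lower Bounds for Faithful Models

**THEOREM 4.1.** *Let $p\ge2$.*

(i) *For every sufficiently small $\varepsilon>0$ there is a normalized problem all of whose $\varepsilon$-faithful models satisfy*
$$\min\{\operatorname{ineq}(P),\operatorname{pts}(P)\}\ge cN_p(\varepsilon).$$

(ii) *There is one normalized problem, with $C^\infty$ objectives on a box, such that for all sufficiently small $\varepsilon>0$ its $\varepsilon$-faithful models satisfy*
$$\min\{\operatorname{ineq}(P),\operatorname{pts}(P)\}\ge c\big(\varepsilon\log^3(1/\varepsilon)\big)^{-p(p-1)/4}.$$

From now on $d=p-1$, and we consider problems of the form
$$f(x)=(x,F(x)),\qquad F(x)=\sum_{k=1}^dg_k(x_k),\qquad x\in K.\tag{12}$$
Here $K$ is a closed convex subset of a compact box $\Omega\subset\mathbb R^d$, with $(K+\mathbb R^d_+)\cap\Omega=K$. Each $g_k$ is convex, nonincreasing and of class $C^2$ on the $k$th side of $\Omega$. For $x\in K$, we have $(x,t)\in Y$ if and only if $t\ge F(x)$.

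A model $P$ is the epigraph of a convex nonincreasing function $\psi:\mathbb R^d\to\mathbb R\cup\{\infty\}$. Its *error* is $D=\psi-F\ge0$ on $K$. We say that coordinate $i$ is *blocked* at $x\in K$ if $\psi(x)<\infty$ and $\psi(x-te^i)>\psi(x)$ for all $t>0$. If $\psi(x)<\infty$, a sufficient condition is that, for some $s>0$,
$$x+se^i\in K,\qquad D(x+se^i)<g_i(x_i)-g_i(x_i+s).\tag{13}$$
Indeed, (13) gives $\psi(x+se^i)<F(x)\le\psi(x)$, and $\psi$ is convex.

The first lemma is the usual curvature count, adapted to (12).

**LEMMA 4.2.** *Suppose that $D\le\delta$ on a box $I_1\times\dots\times I_d\subset K$. Suppose that each $I_k$ contains $m_k$ nodes such that consecutive nodes $t<t'$ satisfy*
$$(t'-t)^2\min_{[t,t']}g_k''>8\delta.\tag{14}$$
*Then $\operatorname{ineq}(P)$ and $\operatorname{pts}(P)$ are at least $m_1\cdots m_d$.*

*Proof.* Let $T$ be the product grid. If $N$ inequalities define $P$, then $\psi$ is, on its domain, a maximum of at most $N$ affine functions. Suppose that one of them coincides with $\psi$ at two points $x\ne x'$ of $T$. Then
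$$\delta\ge D\Big(\frac{x+x'}2\Big)\ge\sum_{k=1}^d\Big[\frac{g_k(x_k)+g_k(x_k')}2-g_k\Big(\frac{x_k+x_k'}2\Big)\Big].$$
Each bracket is nonnegative and does not decrease when the interval between $x_k$ and $x'_k$ is enlarged. By (14), it exceeds $\delta$ when $x_k\ne x_k'$. This contradiction gives $N\ge|T|$.

Now let $P\subset\operatorname{conv}f(S)+\mathbb R^p_+$, and put
$$E_k(s,t)=g_k(s)-g_k(t)-g_k'(t)(s-t)=\int_s^tg_k''(r)(r-s)\,dr\ge0 .$$
For $x\in T$, apply the nonnegative functional $(-\nabla F(x),1)$ to the point $(x,\psi(x))\in P$. We find $z\in S$ with $\sum_kE_k(z_k,x_k)\le\delta$.

For fixed $s$, the set $\{t\mid E_k(s,t)\le\delta\}$ is an interval. It cannot contain consecutive nodes $t<t'$. In fact, (14) gives $E_k(s,t')>\delta$ if $s\le(t+t')/2$, and $E_k(s,t)>\delta$ otherwise. So different points of $T$ require different points of $S$. □

The second lemma describes the cascade.

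**LEMMA 4.3.** *Let $K=\prod_k[\alpha_k,1]$ and let $P$ be $\varepsilon$-faithful. Let $I_k\subset[\alpha_k+2\varepsilon,1]$ be intervals. Let $\delta_0=\varepsilon$, and suppose that $\delta_1,\dots,\delta_d$ satisfy, for all $k$ and all $t\in I_k$,*
$$g_k(t)-g_k(1)>\delta_{k-1},\qquad\delta_k\ge\min\{\delta_{k-1},\,g_k(t-2\varepsilon)-g_k(t)\}.$$
*Then $D\le\delta_d$ on $I_1\times\dots\times I_d$.*

*Proof.* Let $V_k=I_1\times\dots\times I_k\times\prod_{i>k}[\alpha_i+2\varepsilon,1]$. We show by induction that $D\le\delta_k$ on $V_k$. Since $Y+\varepsilon e\subset P$, the function $\psi$ is finite on $V_0$. Inequality (2), with $y=(x,\psi(x))$ and $h=e^p$, gives $D\le\varepsilon$ there.

Let $x\in V_k$. Both $x$ and the point obtained by raising $x_k$ to $1$ belong to $V_{k-1}$. Hence $D(x)\le\delta_{k-1}$, and by (13) coordinate $k$ is blocked at $x$. For $y=(x,\psi(x))$ this means that $\varphi_P(y,e^k)=0$. By (2), $y-2\varepsilon e^k\notin Y$. As $x-2\varepsilon e^k\in K$, it follows that $D(x)<g_k(x_k-2\varepsilon)-g_k(x_k)$. Thus $D(x)\le\delta_k$. □

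*Proof of Theorem 4.1.* Put $\nu=\log(1/\varepsilon)$.

(i) Let $a_k=(20\varepsilon)^{k-1}$ and $K=[\sqrt\varepsilon,1]\times[0,1]^{d-1}$, and define
$$g_1(t)=\nu^{-1}\log(1/t),\qquad g_k(t)=a_k(1-t)^2\quad(k\ge2).$$
For small $\varepsilon$ the problem is normalized. Take $I_1=[2\sqrt\varepsilon,\frac12]$, $I_k=[\frac14,\frac12]$ for $k\ge2$, and $\delta_k=4\varepsilon a_k$ for $k\ge1$.

On $I_1$ we have $g_1\ge\nu^{-1}\log2>\varepsilon$, and $\delta_1\ge\delta_0$. For $k\ge2$ we have $g_k\ge a_k/4>\delta_{k-1}$ on $I_k$, and $|g_k'|\le2a_k$ on $[0,1]$. By Lemma 4.3, $D\le\delta:=4\varepsilon a_d$ on $\prod_kI_k$.

In $I_1$ take a geometric progression of ratio $1+6\sqrt{\nu\delta}\le2$. In $I_k$, $k\ge2$, take an arithmetic progression of step $3\sqrt{\delta/a_k}$. These nodes satisfy (14), and we can have $m_1\ge c\sqrt{\nu/\delta}$ and $m_k\ge c\sqrt{a_k/\delta}$. Lemma 4.2 gives the lower bound
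$$c\sqrt\nu\prod_{k=1}^d\varepsilon^{-(d+1-k)/2}=cN_p(\varepsilon).$$

(ii) Let $K=[\frac12,1]^d$ and $g_k=g$ for all $k$, where $g(t)=d^{-1}\exp(-1/(1-t))$ and $g(1)=0$. With $s=1-t$ we have $g'=-g/s^2$ and $g''=g(1-2s)/s^4\ge0$.

Let $a_k=(\nu^3\varepsilon)^k$ and $I_k=\{t\mid a_k\le g(t)\le2a_k\}$. For small $\varepsilon$, the quantity $1/s$ has order $\nu$ on $I_k$ and ranges over an interval of length $\log2$. Hence $I_k$ has length at least $c\nu^{-2}$, and $g''\ge ca_k\nu^4$ on it. Also $|g'|\le Ca_k\nu^2$ within distance $2\varepsilon$ of $I_k$.

Lemma 4.3 therefore applies with $\delta_k=C\varepsilon\nu^2a_k<a_{k+1}$. In Lemma 4.2 we can take $m_k\ge c\sqrt{a_k/a_{d+1}}$, and the product of these numbers is at least $c(\nu^3\varepsilon)^{-d(d+1)/4}$. □

## 5. Lower Bounds for Sound Models

Lemma 4.3 uses (2) at points that need not be Pareto points of the model. We now show that a quadratic exponent is unavoidable even if only Pareto points are tested.

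**THEOREM 5.1.** *Let $p\ge2$, $h\in H$ and*
$$\kappa_p=\max\{p-\tfrac32,\ \tfrac14p(p-1)-1\}.$$
*There is $c>0$, depending on $p$ and $h$, such that for every sufficiently small $\varepsilon>0$ there is a normalized problem all of whose $(\varepsilon,h)$-sound models satisfy*
$$\min\{\operatorname{ineq}(P),\operatorname{pts}(P)\}\ge c\,\varepsilon^{-\kappa_p}.$$

It suffices to construct problems with $f(K)\subset[-R,R]^p$, where $R$ depends only on $p$, and to bound the size of the models that satisfy
$$Y+\varepsilon e\subset P,\qquad y-\varepsilon e^k\notin Y\quad\forall y\in\operatorname{Min}(P),\ \forall k.\tag{15}$$
Indeed, the map $y\mapsto(y+Re)/(2R)$ normalizes such a problem. An $(\varepsilon',h)$-sound model of the normalized problem corresponds to a model that satisfies (15) with $\varepsilon=4R\varepsilon'/\min_ih_i$.

The main construction is for $d\ge3$. The constraints of $K$ will determine, at certain boundary points, where the Pareto points of the model lie. There (15) reduces the error, and convexity carries the reduction to the points needed for the next coordinate.

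In the interior of the plane triangle with vertices $(\exp(-u),u)$, $u=1,2,3$, fix a closed axis-parallel square $\Sigma$, of side $r$. Fix an absolute constant $M\ge600$ such that $601/M<r/4$ and such that $\Sigma$ remains in the triangle when each coordinate of each vertex is changed by at most $13/M$. Define the convex nonincreasing functions
$$\gamma_k(u)=\max\{k-d-u,0\}\quad(1\le k\le d-3),$$
$$\gamma_{d-2}(u)=\exp(-u),\qquad\gamma_{d-1}(u)=-u+M\max\{-u,0\},$$
and the curve $\Gamma(u)=(\gamma_1(u),\dots,\gamma_{d-1}(u),u)$. Choose $R$ with $\Gamma([-d,4])\subset[-R+2,R-2]^d$, and put
$$K=\{x\in[-R,R]^d\mid x_k\ge\gamma_k(x_d),\ k<d\}.$$
For a parameter $L\ge4R$ let
$$a_k=(L\varepsilon)^k,\qquad b_{d-2}=a_d,\qquad b_k=a_k\ \ (k\ne d-2),\qquad g_k(t)=-a_kt+b_kt^2/L .$$
If $L\varepsilon$ is small, then $|F|\le R$ and
$$-2a_k\le g_k'\le-a_k/2\quad\text{on }[-R,R].\tag{16}$$

We say that a statement holds *eventually* if, for every sufficiently large $L$ and every $\varepsilon$ small enough depending on $L$, it holds for all models that satisfy (15). The finite sets and boxes chosen below do not depend on $L$, $\varepsilon$ or $P$.

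Let $0\le k\le d-1$ and $0<\beta<1$. A *$k$-pattern of height $\beta$* is a set
$$U=U_1\times\dots\times U_k\times\{\beta\}^{d-k},$$
where the $U_i\subset(0,\beta)$ are nondegenerate compact intervals. Let $A_0=\operatorname{conv}\Gamma((-d,4])$, and note that $A_0+[0,1]^d\subset K$.

**DEFINITION 5.2.** A set $A\subset A_0$ is *$k$-forced* if:

(a) $q_i=0$ for all $q\in A$ and all $i\le k$ with $i\ne d-2$;

(b) for every finite $Q\subset A$ and every $\alpha\in(0,1)$ there is a $k$-pattern $U$ of height less than $\alpha$ such that eventually $D\le\alpha a_{k+1}$ on $Q+U$.

Let $Q\subset A_0$ be a finite set that satisfies (a), and let $U$ be a $k$-pattern. For fixed $z\in U$, the points of $Q+z$ differ only in coordinates $i$ with $b_i\le a_{k+1}$. The convexity of $\psi$ and the form of $F$ give
$$\sup_{\operatorname{conv}Q+U}D\le\sup_{Q+U}D+dR^2a_{k+1}/L .\tag{17}$$
In particular, the convex hull of a $k$-forced set is $k$-forced.

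**LEMMA 5.3.** *Let $1\le k\le d-1$, let $A$ be convex and $(k-1)$-forced, and let $Q\subset A$ be finite. Suppose that every $q\in Q$ has a companion, that is, a point $q'\in A$ with $q'_i=q_i$ for $i<k$ and $q'_k>q_k$.*

*Then for every $\beta\in(0,1)$ there is a $k$-pattern $U$ of height $\beta$ for which the following holds eventually. For each $x\in Q+U$ there is $x'\in K$ with $x'\le x$ and $x'_i=x_i$ for $i\le k$, such that*
$$x'-\varepsilon e^k\in K\ \Rightarrow\ D(x)\le\frac{2a_{k+1}}L+2\sum_{i>k}a_i(x_i-x_i').\tag{18}$$

*Proof.* Choose $\omega\in(0,\beta/2)$ so small that, for $q\in Q$ and $0\le t\le\omega$, the segment $[q,q']$ contains a point $q(t)$ with $q(t)_k=q_k+t$ and $\|q(t)-q\|_\infty\le\beta/2$. Apply Definition 5.2(b) to the points of $Q$ and their companions, with $\alpha=\omega/20$. We obtain a $(k-1)$-pattern $J\times\{\beta'\}^{d-k+1}$ with $\beta'<\alpha$. Put
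$$V=J\times[\omega/2,\omega]\times\{\beta\}^{d-k}.$$

A point $q+(z,t,\beta,\dots,\beta)$ of $Q+V$ is obtained from $q(t-\beta')+(z,\beta',\dots,\beta')$ by raising each coordinate $i>k$ by an amount in $[0,2]$. Since $\psi$ is nonincreasing, (16) and (17) show that eventually
$$D\le\alpha a_k+dR^2a_k/L+4da_{k+1}\le\omega a_k/10\quad\text{on }Q+V.\tag{19}$$

Let $U$ be obtained from $V$ by keeping the lower half of each of its first $k$ sides $V_i$. Let $x\in Q+U$ and $i\le k$. If we raise $x_i$ by $|V_i|/2$, we remain in $Q+V$, and $F$ decreases by at least $a_i|V_i|/4$. For $i=k$ this number is $\omega a_k/8$, which exceeds the bound in (19). For $i<k$ it eventually exceeds that bound too, because $a_k/a_i\le L\varepsilon$. By (13), coordinates $1,\dots,k$ are blocked at $x$.

By compactness there is $(x',t')\in\operatorname{Min}(P)$ with $(x',t')\le(x,\psi(x))$. Then $x'\in K$, and the monotonicity of $\psi$ gives $t'=\psi(x')=\psi(x)$. It follows that $x'_i=x_i$ for every blocked coordinate $i$. If $x'-\varepsilon e^k\in K$, then (15) gives $\psi(x)<F(x'-\varepsilon e^k)$. Now (18) follows from (16) and $\varepsilon a_k=a_{k+1}/L$. □

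*Proof of Theorem 5.1.* We first obtain the exponent $p-3/2$, for any $d\ge1$, from a simpler problem. Take (12) with $K=[0,1]^d$, $g_k(t)=(1-t)^2$ for $k<d$, and $g_d(t)=9d\varepsilon(1-t)^2$. For small $\varepsilon$, the inclusion in (15) gives $D\le2d\varepsilon$ on $[\frac14,1]^d$. By (13), all coordinates are blocked at every $x\in[\frac14,\frac12]^d$, so $(x,\psi(x))\in\operatorname{Min}(P)$. Then (15) with $k=d$ gives $D(x)\le18d\varepsilon^2$. Lemma 4.2 yields the bound $c\varepsilon^{-(d-1)-1/2}=c\varepsilon^{3/2-p}$. This settles the theorem for $p\le3$.

Now let $d\ge3$ and return to the main construction.

*Step 1: $A_0$ is $0$-forced.* Let $x=q+\beta e$ with $q\in A_0$ and $\varepsilon\le\beta<1$. Then $x-\varepsilon e\in K$, so $\psi(x)\le F(x-\varepsilon e)+\varepsilon$ by (15). Hence eventually $D(x)\le2\varepsilon=2a_1/L$.

The next two steps use the following observation. Let $-d<u\le4$, $t\ge0$ and $0<\beta<1$, and suppose that $x'\in K$ satisfies $x'\le\Gamma(u)+te^{d-2}+\beta e$. Then $\gamma_{d-1}(x_d')\le\gamma_{d-1}(u)+\beta$. The slopes of $\gamma_{d-1}$ are at most $-1$, and $\Gamma$ is Lipschitz on $[-d-1,5]$. Therefore
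$$|x_d'-u|\le\beta,\qquad x'\ge\Gamma(u)-C\beta e .\tag{20}$$

*Step 2: $A_k=\operatorname{conv}\Gamma((k-d,4])$ is $k$-forced for $1\le k\le d-3$.* We argue by induction. Let $Q$ be a finite set of points $\Gamma(u)$ with $k-d<u\le4$. Their first $k$ coordinates vanish, and $\Gamma(k-d-\frac12)\in A_{k-1}$ is a companion for each of them.

Apply Lemma 5.3 with $\beta$ smaller than all the numbers $u-(k-d)$. By (20), $\gamma_k(x_d')=0$, while $x_k'=x_k\ge\min U_k>0$. So eventually $x'-\varepsilon e^k\in K$. From (18) and (20),
$$D\le(2/L+C\beta)a_{k+1}\quad\text{on }Q+U.\tag{21}$$
As $\beta$ can be arbitrarily small, $\Gamma((k-d,4])$ is $k$-forced, and so is its convex hull.

*Step 3: coordinate $d-2$.* We know that $A_{d-3}=\operatorname{conv}\Gamma((-3,4])$ is $(d-3)$-forced. All the coordinates of $\Gamma$ except $\gamma_{d-2}$ are affine on $[-2,0]$ and on $[0,4]$. Hence, for $u\in\{-1,1,2,3\}$,
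$$\tfrac12\big(\Gamma(u-1)+\Gamma(u+1)\big)=\Gamma(u)+\exp(-u)(\cosh1-1)\,e^{d-2}.$$
It follows that $\Gamma(u)+te^{d-2}\in A_{d-3}$ for these $u$ and $0\le t\le1/50$. Let $Q$ consist of the eight such points with $t\in\{1/M,3/M\}$. The points with $t=1/50$ are companions.

Apply Lemma 5.3 with $k=d-2$. We have $x'_{d-2}\ge\exp(-u)+1/M$ and, by (20), $|x_d'-u|\le\beta$. So for small $\beta$ we eventually have $x'-\varepsilon e^{d-2}\in K$, and (21) holds again. Thus $A_{d-2}:=\operatorname{conv}Q$ is $(d-2)$-forced.

*Step 4: coordinate $d-1$.* For $u=1,2,3$, let $\theta=u/(M+1+u)$ and
$$q^u=(1-\theta)\Gamma(u)+\theta\Gamma(-1)+\frac2Me^{d-2}\in A_{d-2}.$$
Since $\gamma_{d-1}(-1)=M+1$, all the coordinates of $q^u$ vanish except those with indices $d-2$ and $d$. These two differ from $\exp(-u)$ and $u$ by at most $12/M$, and $q^u_d\le u$. A companion for $k=d-1$ is obtained by increasing $\theta$ slightly and adjusting the coefficient of $e^{d-2}$, within $[1/M,3/M]$, so that coordinate $d-2$ does not change.

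Apply Lemma 5.3 to $\{q^1,q^2,q^3\}$ with $k=d-1$ and $\beta=1/M$. For $x\in q^u+U$ we have
$$\exp(-x_d')\le x_{d-2}\le\exp(-u)+13/M,\qquad x_d\le u+1/M .$$
Therefore $x_d'\ge u-13\exp(3)/M\ge1/2$ and $x_d-x_d'\le300/M$. In particular $\gamma_{d-1}(x_d')\le-1/2$, while $x'_{d-1}>0$. So $x'-\varepsilon e^{d-1}\in K$. By (18) and (17), eventually
$$D\le601a_d/M<ra_d/4\quad\text{on }\operatorname{conv}\{q^1,q^2,q^3\}+U.\tag{22}$$

*Step 5: the last coordinate and the count.* By the choice of $M$, the set in (22) contains the $d$-dimensional box
$$V=\{x\mid(x_{d-2},x_d)\in\Sigma,\ x_i\in U_i\text{ for }i\ne d-2,d\}.$$
Let $V'$ be the product of the lower halves of its sides. By (13), (16) and (22), eventually all $d$ coordinates are blocked at each $x\in V'$. Hence $(x,\psi(x))\in\operatorname{Min}(P)$.

Eventually we also have $x-\varepsilon e^d\in K$ for all $x\in V'$. Indeed, $\Sigma$ is a compact subset of $\{(s,u)\mid s>\exp(-u),\ u>1\}$, and $\gamma_i(x_d-\varepsilon)\le0<x_i$ for $i\ne d-2,d$. So (15) and (16) give $D\le\delta:=2\varepsilon a_d$ on $V'$.

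Fix a sufficiently large $L$. Since $g_k''=2b_k/L$ and $V'$ does not depend on $\varepsilon$, Lemma 4.2 applies with $m_k\ge c\sqrt{b_k/\delta}$. As $b_{d-2}=(L\varepsilon)^2a_{d-2}$, both sizes are at least
$$c\,\varepsilon\prod_{k=1}^d\varepsilon^{-(d+1-k)/2}=c\,\varepsilon^{1-p(p-1)/4}.\qquad\square$$

## 6. Conclusions

Every normalized convex Pareto problem can be replaced by a linear one whose solutions in the sense of Helbig are solutions of the original problem with an additional error $\varepsilon$, simultaneously for all tolerances and normalized weights. One finite list of multipliers certifies all of them. For fixed $p$, the worst-case numbers of multipliers and of feasible points of such a model both have order $\varepsilon^{-p(p-1)/4}\sqrt{\log(1/\varepsilon)}$.

For sound models, Theorems 3.1 and 5.1 determine the worst-case exponent when $p\le3$, and for every $p$ they place it between $p(p-1)/4-1$ and $p(p-1)/4$. We have not determined its exact value for $p\ge4$. Our lower bounds use the convexity of the model, and they do not apply to arbitrary nonconvex sets of approximate solutions.
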